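# A Difference of Squares Shows That Support Weighting Extends the Consistency Guarantee of ASTRAL under the MSC+Error+Support Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Biased errors in estimated gene trees can mislead quartet-based species tree inference. Zhang and Mirarab (2022) proved that, under their MSC+Error+Support model, weighting quartets by support guarantees statistical consistency in strictly more conditions than counting them equally. The guarantee concerns the exact maximizer of the score, is taken quartet by quartet, and must withstand any bias within a given bound. Here, we give a short, self-contained proof of this theorem. The weighted advantage of the true quartet is an expected difference of two squares. Factoring it before averaging exposes the unweighted advantage as a factor, and one use of Jensen's inequality completes the comparison. The proof needs no tables of joint probabilities and no expansion of the expected weights, and it covers the whole range of the bias parameter.

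**Key words:** Species trees, ASTRAL, quartet weighting, statistical consistency, gene tree estimation error.

## Introduction

Under the multi-species coalescent (MSC) model, the most probable unrooted gene tree on any four species matches the species tree (Allman et al., 2011). ASTRAL (Mirarab et al., 2014) turns this fact into a consistent estimator by giving every gene one vote on every quartet. With estimated gene trees, however, systematic errors can make the wrong topology win (Roch et al., 2019).

One remedy is to contract poorly supported gene tree branches (Zhang et al., 2018). Zhang and Mirarab (2022) instead weighted each vote by its support, a method they named wASTRAL-s, and their weights have since been used in other methods (Han and Molloy, 2025). Their main theoretical result, Theorem 1, compares the two scores under a model of error and support. It says that some conditions guarantee consistency with weights but not without them, and that the opposite never happens.

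Their route to this theorem has three stages. They tabulate twelve bounds on joint probabilities and weights of true and estimated topologies (their Table 2). They sum these into two polynomial bounds in the model parameters (their Proposition 1). They then compare the regions where the two polynomials are nonnegative. This account follows their main text, as we have not consulted the supplementary appendix. We know of no other proof.

Here, we replace the three stages with one identity that holds for each gene separately, followed by Jensen's inequality. The model, the quartet-by-quartet criterion, the use of the least favorable bias, and the bound for unweighted ASTRAL are due to Zhang and Mirarab. Our contribution is the direct comparison of the two scores. No result of their paper is assumed.

## Result

### Comparing the two scores

In the model, a gene reports quartet topology $i$ with some probability $s_i$ and attaches the support $s_i$ to its report. Topology $i$ therefore earns an expected score of $s_i$ without weights and $s_i^2$ with weights. If topology 1 is correct and topology 2 is a rival, we must compare

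$$s_1-s_2 \qquad\text{with}\qquad (s_1+s_2)(s_1-s_2).$$

Under the least favorable bias, the multiplier $s_1+s_2$ is a nondecreasing function of the quality of the gene, with one exception. It drops when the true gene tree has the third topology. But such a gene can only favor the rival, so the drop helps. Apart from this exception, weighting shifts influence toward genes of higher quality, which are the genes most favorable to the species tree. Thus, a positive worst-case advantage stays positive after weighting.

Proposition 1 in Material and Methods states this comparison as an inequality, and Theorem 1 follows from it.

## Discussion

### Further observations

The weighted score never has to be evaluated to show that it inherits the guarantee. In particular, the variance of gene quality plays no role in that direction. The argument also covers every value of the bias bound, $0\le\beta\le2$, whereas the worst case tabulated by Zhang and Mirarab requires $\beta\le1$.

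### Limits

Like the original theorem, ours assumes that support equals the probability of the reported topology and that the score is maximized exactly. It compares worst-case guarantees, and Remark 2 shows that it cannot be strengthened to a comparison for every individual pattern of bias. It makes no claim about large trees in which misleading quartets are outvoted by other quartets. The separate results of Zhang and Mirarab on length weighting and on search algorithms are not treated here.

## Material and Methods

### Common notations and background

Let $S^*$ be a binary species tree on $n\ge4$ species whose internal branches have positive, finite lengths in coalescent units (CU). Let $\mathcal G$ be a collection of $k$ estimated binary gene trees on these species. For a set $Q$ of four species, number its unrooted topologies $1,2,3$, where $1$ is the restriction $S^*\restriction Q$.

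For a gene tree $G$, let $\delta_i$ be the indicator that $G\restriction Q$ has topology $i$. The support of $G\restriction Q$ is $1-\prod_e(1-s_G(e))$, where $s_G(e)\in[0,1]$ is the support of branch $e$ and the product runs over the path in $G$ that forms the internal branch of $G\restriction Q$. Let $w_i$ be $\delta_i$ times this support. We suppress $G$ and $Q$ in the notation. ASTRAL and wASTRAL-s maximize, respectively,

$$\sum_{G\in\mathcal G}\sum_Q \delta_{S\restriction Q}\qquad\text{and}\qquad\sum_{G\in\mathcal G}\sum_Q w_{S\restriction Q}$$

over unrooted binary trees $S$.

Let $I_i$ be the indicator that the *true* gene tree has topology $i$ on $Q$. Let $\theta=1-e^{-d}\in(0,1)$, where $d$ is the CU length of the internal branch of $S^*\restriction Q$. The MSC gives (Allman et al., 2011)

$$\mathbb E[I_1]=\tfrac13(1+2\theta),\qquad \mathbb E[I_2]=\mathbb E[I_3]=\tfrac13(1-\theta).\tag{1}$$

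### Theoretical results: improved consistency

**MSC+Error+Support model** (Zhang and Mirarab, 2022). Genes are independent. On each quartet, each gene has:

- a *quality* $\alpha\in[0,1]$, drawn independently of the true gene tree topology, with mean $\bar\alpha$ and variance $\sigma^2$;
- a *noise distribution* $p=(p_1,p_2,p_3)$ on the topologies, which may change from gene to gene subject to $|3p_i-1|\le\beta$ for all $i$.

Since $0\le p_i\le1$, we may take $\beta\in[0,2]$. Given the true topology, $\alpha$, and $p$, the estimated topology is $i$ with probability

$$s_i=\alpha I_i+(1-\alpha)p_i,$$

and its support is then $s_i$. Consequently,

$$\mathbb E[\delta_i]=\mathbb E[s_i],\qquad \mathbb E[w_i]=\mathbb E[s_i^2].\tag{2}$$

**Guarantees.** A *condition* specifies $S^*$, and hence each $\theta$, together with feasible values of $(\bar\alpha,\sigma^2,\beta)$ for each quartet. The values may differ between quartets.

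A condition *guarantees* a method if the following holds for every set $A$ of at least four species and every instance of the model on $A$ with these parameters: $S^*\restriction A$ is the unique maximizer of the score with probability tending to one as $k\to\infty$. Including subsets $A$ expresses the criterion of Zhang and Mirarab, which asks the true topology to prevail on each quartet.

Fix a quartet. Every $p_i$ lies between

$$\ell=\max\{0,\tfrac13(1-\beta)\}\qquad\text{and}\qquad h=\tfrac13(1+\beta),$$

and $\frac23\le \ell+h\le1$. Define two nondecreasing affine functions on $[0,1]$,

$$g(a)=a\theta-(1-a)(h-\ell),\qquad c(a)=a+(1-a)(\ell+h)\ \ge\ \tfrac23 .$$

The proofs of the next two statements are in Appendix Proofs.

**PROPOSITION 1.** *Under the MSC+Error+Support model, for every gene, every quartet, and $j\in\{2,3\}$,*

$$\mathbb E[\delta_1-\delta_j]\ge g(\bar\alpha)\qquad\text{and}\qquad \mathbb E[w_1-w_j]\ge c(\bar\alpha)\,g(\bar\alpha)+r,$$

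*where $r=\frac13(1-\theta)(h-\ell)\,\mathbb E[\alpha(1-\alpha)]\ge0$.*

Both bounds depend only on the condition, because $\mathbb E[\alpha(1-\alpha)]=\bar\alpha(1-\bar\alpha)-\sigma^2$.

**THEOREM 1** (Zhang and Mirarab, 2022)**.** *Under the MSC+Error+Support model, every condition that guarantees ASTRAL also guarantees wASTRAL-s. For every $n\ge4$, some conditions guarantee wASTRAL-s but not ASTRAL.*

**REMARK 1.** The strict improvement is not confined to the example used in the proof. Suppose $\beta>0$, $\mathbb E[\alpha(1-\alpha)]>0$, and $g(\bar\alpha)$ vanishes at some $\theta_0\in(0,1)$. At $\theta_0$, the weighted bound equals $r>0$. By continuity, it remains positive on an interval of values $\theta<\theta_0$, where $g(\bar\alpha)<0$.

**REMARK 2.** The word "guarantees" is essential. Take four species with $\theta=\frac1{10}$, and let $\alpha$ be $0$ or $1$ with equal probability. Independently, let $p=(0,1,0)$ with probability $\frac13$ and $p=(\frac12,0,\frac12)$ otherwise. By (2), $\mathbb E[\delta_1-\delta_j]=\frac1{20}$ for both rivals, while $\mathbb E[w_1-w_2]=\frac1{20}-\frac1{12}<0$. Thus, ASTRAL happens to be consistent in this instance and wASTRAL-s is not. The condition, which has $\beta=2$, guarantees neither method.

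## Appendix: Proofs

### Proof of Proposition 1

By symmetry, take $j=2$. Put

$$x=\alpha I_1+(1-\alpha)\ell,\qquad y=\alpha I_2+(1-\alpha)h,$$

so that $0\le x\le s_1$ and $0\le s_2\le y$. Since $\alpha$ is independent of the true topology, (1) gives $\mathbb E[x-y\mid\alpha]=g(\alpha)$. By (2),

$$\mathbb E[\delta_1-\delta_2]\ \ge\ \mathbb E[x-y]=g(\bar\alpha).$$

Next, $x+y=c(\alpha)-\alpha I_3$, and $x-y=-(1-\alpha)(h-\ell)$ whenever $I_3=1$. Hence

$$x^2-y^2=c(\alpha)(x-y)+\alpha(1-\alpha)(h-\ell)I_3 .$$

The last term has mean $r$, so

$$\mathbb E[w_1-w_2]\ \ge\ \mathbb E[x^2-y^2]\ =\ \mathbb E[c(\alpha)g(\alpha)]+r\ \ge\ c(\bar\alpha)g(\bar\alpha)+r .$$

The final step is Jensen's inequality, since a product of two nondecreasing affine functions is convex. (It is also a case of Chebyshev's inequality for similarly ordered functions; see Hardy et al., 1952.) ∎

### Proof of Theorem 1

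*Positive gaps give a guarantee.* This step is the standard consistency argument for quartet scores. Suppose that for every gene and quartet, topology 1 leads each rival by at least $\gamma>0$ in expected score. The score differences lie in $[-1,1]$ and are independent across genes. By Chebyshev's tail bound and a union bound, topology 1 has the strictly largest total on every quartet with probability at least $1-2\binom n4/(k\gamma^2)$. Distinct unrooted binary trees on the same leaves differ on some quartet (Semple and Steel, 2003), so the true tree is then the unique maximizer. The same holds on any subset of at least four species.

*Inclusion.* Suppose a condition guarantees ASTRAL, and fix a quartet. On these four species, take identically distributed genes with $p=(\ell,h,1-\ell-h)$. This choice is allowed because its third entry, $\min\{\frac13,\frac13(2-\beta)\}$, lies in $[\ell,h]$. Now $s_1=x$ and $s_2=y$, so $\delta_1-\delta_2\in\{-1,0,1\}$ has mean exactly $g(\bar\alpha)$.

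If this mean were negative, topology 2 would beat topology 1 with probability tending to one. If it were zero, the differences would be symmetric about zero, and topology 1 would win with probability at most $\frac12$. Therefore $g(\bar\alpha)>0$ on every quartet. By Proposition 1, in every instance of the model, each expected weighted gap is at least $c(\bar\alpha)g(\bar\alpha)>0$. There are finitely many quartets, so wASTRAL-s is guaranteed.

*Strictness.* On every quartet, take $\bar\alpha=\frac12$, $\sigma^2=0$, and $\beta=1$. Then $\ell=0$, $h=\frac23$, and

$$g(\bar\alpha)=\frac{3\theta-2}{6},\qquad c(\bar\alpha)g(\bar\alpha)+r=\frac56\cdot\frac{3\theta-2}{6}+\frac{1-\theta}{18}=\frac{13\theta-8}{36}.$$

Give every internal branch of the unrooted species tree the length $\ln\frac83$. Every quartet then has $\theta\ge\frac58>\frac8{13}$, so wASTRAL-s is guaranteed. A quartet whose internal path is a single branch has $\theta=\frac58$ and $g(\bar\alpha)=-\frac1{48}<0$, so ASTRAL is not guaranteed. ∎

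## References

Allman, E. S., Degnan, J. H., and Rhodes, J. A. (2011). Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. *Journal of Mathematical Biology*, 62(6):833–862.

Han, Y. and Molloy, E. K. (2025). Improved robustness to gene tree incompleteness, estimation errors, and systematic homology errors with weighted TREE-QMC. *Systematic Biology*.

Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952). *Inequalities*, 2nd edition. Cambridge University Press.

Mirarab, S., Reaz, R., Bayzid, M. S., et al. (2014). ASTRAL: genome-scale coalescent-based species tree estimation. *Bioinformatics*, 30(17):i541–i548.

Roch, S., Nute, M., and Warnow, T. (2019). Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. *Systematic Biology*, 68(2):281–297.

Semple, C. and Steel, M. (2003). *Phylogenetics*. Oxford University Press.

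Zhang, C. and Mirarab, S. (2022). Weighting by gene tree uncertainty improves accuracy of quartet-based species trees. *Molecular Biology and Evolution*, 39(12):msac215.

Zhang, C., Rabiee, M., Sayyari, E., and Mirarab, S. (2018). ASTRAL-III: polynomial time species tree reconstruction from partially resolved gene trees. *BMC Bioinformatics*, 19(S6):153.
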